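\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ud}{\,{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\Large\bf On the Laguerre inversion of an arbitrary Laplace transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Papadatos characterized the functions of a gamma scale parameter $\lambda$ that have an unbiased estimator of finite variance. He expanded the estimator in a Laguerre series based at a point $\lambda_0$, convergent in mean square for $\lambda\geq\lambda_0$, and deduced an inversion formula for the Laplace transform. We show that his holomorphy condition is redundant, and we extend the results to moments of every order $p\geq1$ and to all $\lambda>0$. To this end the terms of degree at most $N$ are multiplied by explicit weights. The resulting polynomials invert every absolutely convergent Laplace transform at every Lebesgue point. The formula can be made exact up to any degree $o(N)$, and no linear polynomial formula that converges for all $\lambda$ does better. We also solve the problem in which the $p$-th moment is assumed only at the value $\lambda$ where convergence is required. For $s=\lambda/(p\lambda_0)\in(0,1)$, $s\neq1/2$, the largest degree of exactness that weights can achieve is then of order $N^{\alpha/(\pi-\alpha)}$, where $\alpha=\arccos|1-2s|$.
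\end{abstract}

\section{Introduction}

Let $u:(0,\infty)\to\RR$ be a function whose Laplace transform
\begin{equation}\label{LT}
\phi(\lambda)=\int_0^\infty e^{-\lambda x}u(x)\ud x
\end{equation}
converges absolutely for large $\lambda$. The Bromwich integral recovers $u$ from the values of $\phi$ on a vertical line, and the Post--Widder formula recovers it from derivatives of $\phi$ at points tending to infinity. A third formula needs only the derivatives at one point $\lambda_0>0$:
\begin{equation}\label{TW}
u(x)=\sum_{n=0}^\infty\frac{\Phi^{(n)}(0)}{n!}L_n(\lambda_0x),
\qquad
\Phi(y)=\frac{\lambda_0}{1-y}\,\phi\Big(\frac{\lambda_0}{1-y}\Big),
\end{equation}
where $L_n$ are the Laguerre polynomials. Such expansions go back to Tricomi (1935) and Widder (1935), and they underlie the numerical method of Weeks (1966).

Papadatos (2022) obtained \eqref{TW} from a theorem on unbiased estimation in the gamma model; for earlier orthogonal series for unbiased estimators see Abbey and David (1970). He assumes that $u\in L^2(e^{-\lambda x}{\rm d}x)$ for all $\lambda>0$. The series then converges a.e., and also in these spaces for $\lambda\geq\lambda_0$. Its partial sums are polynomials, and they reproduce polynomials exactly. The restrictions are real: the series may diverge in the mean when $\lambda<\lambda_0$, and for a general Laplace transform it may diverge at every point.

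The behaviour of \eqref{TW} in $L^p(e^{-\lambda x}{\rm d}x)$ has been studied mainly in two cases. The case $\lambda=p\lambda_0/2$ is the theory of Laguerre functions; see Askey and Wainger (1965) and Muckenhoupt (1970) for partial sums, and G\"orlich and Markett (1982) for Ces\`aro means. In the case $\lambda=\lambda_0$, $p\neq2$, the series need not converge (Pollard (1948)), and Ces\`aro summation does not help (Askey and Hirschman (1963)). Muckenhoupt (1969) therefore worked with integral operators in place of the series. For $\lambda=\lambda_0$ and $1<p<\infty$, the Laguerre operator has a bounded holomorphic functional calculus in every sector of half-angle greater than $\arcsin|1-2/p|$. See Sasso (2005), following Garc\'{\i}a-Cuerva {\it et al} (2001), and the general theorem of Carbonaro and Dragi\v{c}evi\'c (2017). This yields summability by factors $\exp(-\delta n^\kappa)$ of the kind introduced by Lidskii (1962), so summability alone is not new in that case. These means, however, are infinite sums and reproduce only constants.

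Here we keep both properties of the partial sums: the approximants are polynomials of degree at most $N$, and they are exact up to a degree $m$. We determine how large $m$ can be. Section \ref{sec.2} treats the statistical problem for every shape parameter and every $p\geq1$. It contains an existence criterion without a holomorphy assumption, and two sharp thresholds for $m$, which to our knowledge are new. Section \ref{sec.3} gives the resulting inversion formula.

\section{On unbiased estimators with a finite $p$-th moment in exponential/gamma models}
\label{sec.2}

\subsection{Preliminaries and two problems}

Fix $a>0$, and let $X$ have the $\Gamma(a,\lambda)$ density
\[
f_\lambda(x)=\frac{\lambda^a}{\Gamma(a)}x^{a-1}e^{-\lambda x},\qquad x>0,
\]
with $\lambda>0$ unknown. This covers a sample of any size, since the sample sum is complete, sufficient and gamma distributed. By the Rao--Blackwell and Lehmann--Scheff\'e theorems, an unbiased estimator $u(X)$ of $h(\lambda)$ is unique and minimizes every convex risk among unbiased estimators. For $1\leq p<\infty$ write
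\[
L^p(\lambda)=L^p(f_\lambda(x){\rm d}x),\qquad L^p_0=\bigcap_{\lambda>0}L^p(\lambda).
\]
The spaces $L^p(\lambda)$ increase with $\lambda$, with continuous inclusions. Polynomials are dense in each of them, because $f_\lambda$ has an exponential moment. We denote the polynomials of degree at most $N$ by $\mathcal P_N$.

Let $[a]_n=\Gamma(a+n)/\Gamma(a)$. In this section $L_n=L_n^{(a-1)}$ is the generalized Laguerre polynomial, so that
\begin{equation}\label{gen}
\sum_{n=0}^\infty y^nL_n(\lambda x)=(1-y)^{-a}\exp\Big(-\frac{\lambda xy}{1-y}\Big)=\frac{f_{\lambda/(1-y)}(x)}{f_\lambda(x)},\qquad|y|<1.
\end{equation}
The polynomials $q_{n;\lambda}(x)=(-1)^n\sqrt{n!/[a]_n}\,L_n(\lambda x)$ are orthonormal in $L^2(\lambda)$. For $h$ smooth near $\lambda$, put
\[
\beta_n(\lambda)=\frac{(-1)^nH_\lambda^{(n)}(0)}{\sqrt{n![a]_n}},\qquad H_\lambda(y)=h\Big(\frac{\lambda}{1-y}\Big).
\]
If $h(z)=\E_zu(X)$, with absolute convergence, for all $z$ near $\lambda$, then differentiation of \eqref{gen} under the integral sign gives
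\begin{equation}\label{Fourier}
\beta_n(\lambda)=\E_\lambda\big[u(X)q_{n;\lambda}(X)\big].
\end{equation}

The main theorem of Papadatos (2022) says that $h$ has an unbiased estimator $u\in L^2_0$ if and only if (1) $h$ extends holomorphically to $\Re\lambda>0$, and (2) $\sum_n\beta_n(\lambda)^2<\infty$ for all $\lambda>0$. In that case $u=\sum_n\beta_n(\lambda_0)q_{n;\lambda_0}$ in $L^2(\lambda)$ for $\lambda\geq\lambda_0$.

Let $1\leq m\leq N$. We call a real sequence $w=(w_n)_{n\geq0}$ a {\it filter of type $(m,N)$} if $w_n=1$ for $n\leq m$ and $w_n=0$ for $n>N$. For a fixed $\lambda_0$ it defines the operator
\[
T_wu=\sum_{n=0}^Nw_n\E_{\lambda_0}\big[u(X)q_{n;\lambda_0}(X)\big]\,q_{n;\lambda_0}.
\]
This operator is bounded on $L^p(\lambda)$ for $\lambda<p\lambda_0$, takes values in $\mathcal P_N$, and is the identity on $\mathcal P_m$.
\medskip

\noindent{\bf Problem 1.} Which functions $h$ have an unbiased estimator in $L^p_0$? For which types of filter can it be recovered from a single $\lambda_0$, in $L^p(\lambda)$ for all $\lambda>0$?
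\medskip

\noindent{\bf Problem 2.} Fix $\lambda$. For which types of filter can every $u\in L^p(\lambda)$ be recovered in the norm of this same space?

\subsection{Results}

Choose integers $1\leq m_N\leq N$ with $m_N\to\infty$ and $m_N/N\to0$. Choose also a smooth, compactly supported $\chi:\RR\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $Y_b$ denote a $\Gamma(b,1)$ variable, with $Y_0=0$. Set
\[
M_N=\sqrt{Nm_N},\qquad\varepsilon_N=\big(1+\log(N/m_N)\big)^{-1/2},
\]
and define a filter of type $(m_N,N)$ by
\begin{equation}\label{weights}
w_{N,n}=\begin{cases}1,&n\leq m_N,\\ \E\chi(Y_{n\varepsilon_N}/M_N),&m_N<n\leq N,\\0,&n>N.\end{cases}
\end{equation}
These numbers do not depend on $a$, $p$, $\lambda$ or $\lambda_0$. They are a smoothed and truncated form of Mittag-Leffler's extension of Borel summation (see Hardy (1949)), with a flat part as in the de la Vall\'ee Poussin means. Put
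\[
u_{N;\lambda}=\sum_{n=0}^Nw_{N,n}\,\beta_n(\lambda)\,q_{n;\lambda}.
\]

\begin{theo}\label{th.exist}
Let $1\leq p<\infty$. A function $h:(0,\infty)\to\RR$ has an unbiased estimator in $L^p_0$ if and only if $h\in C^\infty(0,\infty)$ and, for every $\lambda>0$, the sequence $(u_{N;\lambda})_N$

{\rm(i)} is bounded in $L^p(\lambda)$, in the case $p>1$;

{\rm(ii)} converges in $L^1(\lambda/2)$, in the case $p=1$.
\end{theo}

Since $0\leq w_{N,n}\leq1$ and $m_N\to\infty$, condition (i) for $p=2$ is exactly $\sum_n\beta_n(\lambda)^2<\infty$. Thus condition (2) of Papadatos implies his condition (1). The case $p=1$ describes all unbiasedly estimable functions.

\begin{theo}\label{th.all}
Let $1\leq p<\infty$.

\noindent{\rm(A)} Let $u\in L^p(\lambda')$, where $0<\lambda'<p\lambda_0$, and let $h(z)=\E_zu(X)$ for $z$ near $\lambda_0$. Then $u_{N;\lambda_0}(x)\to u(x)$ at every Lebesgue point $x>0$ of $u$. Moreover, for every $\lambda>\lambda'$,
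\begin{equation}\label{nearbest}
\|u-u_{N;\lambda_0}\|_{L^p(\lambda)}\leq C\inf_{Q\in\mathcal P_{m_N}}\|u-Q\|_{L^p(\lambda')},
\end{equation}
with $C$ independent of $u$ and $N$. In particular, if $u\in L^p_0$, then $u_{N;\lambda_0}\to u$ in $L^p(\lambda)$ for all $\lambda>0$ and all $\lambda_0>0$.

\noindent{\rm(B)} The condition $m_N=o(N)$ cannot be relaxed. Let $T_N:L^p_0\to\mathcal P_N$ be any continuous linear maps such that $T_Nu\to u$ in $L^p(\lambda)$ for all $u\in L^p_0$ and all $\lambda>0$. If $T_N$ is the identity on $\mathcal P_{k_N}$, then $k_N=o(N)$.
\end{theo}

Inequality \eqref{nearbest} loses an arbitrarily small amount in the parameter. When no loss is allowed, the threshold drops to a power of $N$.

\begin{theo}\label{th.sharp}
Let $1\leq p<\infty$, and suppose that $s=\lambda/(p\lambda_0)$ lies in $(0,1)$ and differs from $1/2$. Put
\[
\alpha=\arccos|1-2s|,\qquad\theta=\frac{\alpha}{\pi-\alpha},\qquad\Delta=\Big(\frac{m}{N^\theta}\Big)^{1/(1-\theta)}.
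\]
There are $c,C>0$, depending only on $a,p,s$, such that for all $1\leq m\leq N$,
\begin{equation}\label{twosided}
c\,e^{c\Delta}\leq\inf_w\|T_w\|_{L^p(\lambda)\to L^p(\lambda)}\leq C\,e^{C\Delta},
\end{equation}
where $w$ runs over the filters of type $(m,N)$. Consequently, given integers $1\leq k_N\leq N$, there are filters $w^{(N)}$ of type $(k_N,N)$ with $T_{w^{(N)}}u\to u$ in $L^p(\lambda)$ for all $u\in L^p(\lambda)$ if and only if $k_N=O(N^\theta)$.
\end{theo}

The excluded value $s=1/2$ is the classical case of Laguerre functions. For $m=N$ we have $\Delta=N$, and \eqref{twosided} says that the norms of the partial sum operators grow exponentially. Unlike Theorem \ref{th.all}(B), the lower bound in \eqref{twosided} concerns filters only.
\medskip

\noindent{\bf Example 1.} Let $a=\lambda_0=1$ and $h(\lambda)=\lambda/(1+\lambda)$. The estimator is $e^{-x}=\sum_n2^{-n-1}L_n(x)$. Since $\E_\lambda L_n(X)=(1-1/\lambda)^n$, even the expectations of the partial sums diverge when $\lambda\leq1/3$. With the weights \eqref{weights}, the sums converge in every $L^p(\lambda)$.
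\medskip

\noindent{\bf Example 2.} Let $p=2$ and $\lambda=\lambda_0/2$, or let $p\in\{4/3,4\}$ and $\lambda=\lambda_0$. Then $\alpha=\pi/3$, and the largest degree of exactness in Problem 2 is of order $\sqrt N$.

\subsection{Proofs}

By scaling we take $\lambda_0=1$, except in the proof of Theorem \ref{th.exist}. We allow complex-valued functions, which changes operator norms by a factor of at most $2$. Let $X_{p,s}$ be the space with norm
\[
\|u\|_{p,s}=\|e^{-sx}u(x)\|_{L^p(x^{a-1}{\rm d}x)}.
\]
For $p<\infty$ this is a constant multiple of the norm of $L^p(ps)$. With $1/p+1/p'=1$, H\"older's inequality reads
\begin{equation}\label{Holder}
\Gamma(a)\int_0^\infty|uv|f_1\ud x\leq\|u\|_{p,s}\|v\|_{p',1-s}.
\end{equation}
Write $\Pi_nu=(n!/[a]_n)L_n\int uL_nf_1\ud x$, so that $T_w=\sum_nw_n\Pi_n$. The positive constants $c,C$ may change from line to line. We begin with two lemmas.

\begin{lem}\label{lem.proj}
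For $0<s<1$ there is $R\geq1$ such that $\|\Pi_nu\|_{p,s}\leq CR^n\|u\|_{p,s}$ and $|\Pi_nu(x)|\leq C_xR^n\|u\|_{p,s}$ for all $n$ and all $x>0$.
\end{lem}

\begin{proof}
Cauchy's estimate in \eqref{gen} gives
\begin{equation}\label{Ln}
|L_n(x)|\leq(1-r)^{-a}r^{-n}e^{xr/(1+r)},\qquad0<r<1.
\end{equation}
Take $r<\min(s,1-s)$ and use \eqref{Holder}.
\end{proof}

Let $B(z)=\sum_{j\geq0}(z^2/4)^j/(j![a]_j)=\Gamma(a)(z/2)^{1-a}I_{a-1}(z)$. The standard asymptotics of the Bessel function give
\begin{equation}\label{Bessel}
|B(z)|\leq C(1+|z|)^{\frac12-a}e^{|\Re z|}\quad(z\in\CC),\qquad B(r)\geq c(1+r)^{\frac12-a}e^r\quad(r\geq0).
\end{equation}
For $\Re t>0$, the Hille--Hardy formula (Szeg\H{o} (1975), Section 5.1) states that
\[
K_t(x,y):=\sum_{n=0}^\infty e^{-nt}\frac{n!}{[a]_n}L_n(x)L_n(y)
=(1-e^{-t})^{-a}\exp\Big(-\frac{x+y}{e^t-1}\Big)B\Big(\frac{\sqrt{xy}}{\sinh(t/2)}\Big).
\]
The operator $P_tu(x)=\int K_t(x,y)u(y)f_1(y)\ud y$ satisfies $P_tL_n=e^{-nt}L_n$. Case (i) of the next lemma is a Laguerre version of the complex-time estimates of Weissler (1979) and Epperson (1989); see also Sasso (2005).

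\begin{lem}\label{lem.kernel}
Let $0<s'\leq s<1$. Let $t$, with $\Re t>0$, range over one of the following sets:

{\rm(i)} $|\arg t|\leq\arccos|1-2s|$, if $s'=s\neq1/2$;

{\rm(ii)} $(\Im t)^2\leq2\varepsilon\Re t$, if $s'<s$, where $\varepsilon=\varepsilon(s,s')>0$ is small enough.

\noindent Then
\begin{equation}\label{Pt}
\|P_tu\|_{p,s}\leq C\,(|t|/\Re t)^{a+\frac12}\,\|u\|_{p,s'},
\end{equation}
and this remains true with $|K_t|$ in place of $K_t$. Moreover, $b=\frac12\Re\coth(t/2)$ is bounded below by a positive constant, and for each fixed $x>0$,
\begin{equation}\label{point}
|K_t(x,y)|f_1(y)\leq C_x\Big(\frac{|t|}{\Re t}\Big)^{a+\frac12}\times
\begin{cases}\sqrt b\,e^{-c_xb(x-y)^2},&|y-x|\leq x/2,\\ e^{-c_xb}\,e^{-s'y}y^{a-1},&|y-x|>x/2.\end{cases}
\end{equation}
\end{lem}

\begin{proof}
Write $t=\sigma+i\tau$, $S=\sinh(\sigma/2)$ and $D=|\sinh(t/2)|^2=S^2+\sin^2(\tau/2)$. Put $\Lambda=\sqrt D/S$. Then $1\leq\Lambda\leq|t|/\sigma$, and the second inequality is strict if $\tau\neq0$. We have
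\[
b=\frac{S\cosh(\sigma/2)}{2D},\qquad b_1:=\frac12\Big|\Re\frac1{\sinh(t/2)}\Big|=\frac{S|\cos(\tau/2)|}{2D},\qquad b^2-b_1^2=\frac1{4\Lambda^2}.
\]
Put $d=s-\frac12$, $d'=s'-\frac12$, $d_*=\max(|d|,|d'|)<\frac12$, $A_1=b+d$ and $A_2=b-d'$. We claim that
\begin{equation}\label{claim}
\inf_tb>d_*,\qquad A_1A_2-b_1^2=\frac1{4\Lambda^2}+b(s-s')-dd'\geq0.
\end{equation}
In case (i), $b\geq1/(2\Lambda)>|d|$. Also $b$ is continuous, tends to $\infty$ as $t\to0$ in the sector, and tends to $1/2$ as $t\to\infty$ there. This gives \eqref{claim}. In case (ii), $\sin^2(\tau/2)\leq\varepsilon S$, so $D\leq S(S+\varepsilon)$. If $S\geq\sqrt\varepsilon$, then $b\geq1/(2\Lambda)\geq\frac12(1+\sqrt\varepsilon)^{-1/2}$. If $S\leq\sqrt\varepsilon\leq1$, then $b\geq1/(4\sqrt\varepsilon)$. For small $\varepsilon$, either alternative gives \eqref{claim}.

By \eqref{claim}, $A_1$ and $A_2$ lie between $cb$ and $Cb$. Let $z=\sqrt{xy}/\sinh(t/2)$ and $r=2\sqrt{A_1A_2xy}$. Then $|\Re z|=2b_1\sqrt{xy}\leq r$. Also $|z|\leq C\Lambda r$, since $D^{-1/2}\leq2b\Lambda$. Hence \eqref{Bessel} gives $|B(z)|\leq CB(|\Re z|)\leq CB(r)$ if $a\geq1/2$, and $|B(z)|\leq C\Lambda^{1/2}B(r)$ if $a<1/2$. Furthermore,
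\[
\Re\frac1{e^t-1}=b-\frac12,\qquad|1-e^{-t}|=2e^{-\sigma/2}\sqrt D\geq\frac1{2b\Lambda}.
\]
Altogether,
\begin{equation}\label{major}
e^{-sx}|K_t(x,y)|e^{-(1-s')y}\leq C\Lambda^{a+\frac12}\,b^a\,e^{-A_1x-A_2y}B\big(2\sqrt{A_1A_2xy}\big).
\end{equation}
Termwise integration shows that
\[
\int_0^\infty e^{-A_1x-A_2y}B\big(2\sqrt{A_1A_2xy}\big)y^{a-1}\ud y=\Gamma(a)A_2^{-a},
\]
and symmetrically in $x$. Schur's test now proves \eqref{Pt}.

Finally, $|\sqrt{A_1}-\sqrt{A_2}|\leq C$, so $(\sqrt{A_1x}-\sqrt{A_2y})^2\geq cb(\sqrt x-\sqrt y)^2-Cx$. By \eqref{Bessel}, the right side of \eqref{major} is therefore at most
\[
C_x\Lambda^{a+\frac12}\,b^a(1+b\sqrt{xy})^{\frac12-a}e^{-cb(\sqrt x-\sqrt y)^2}.
\]
This gives \eqref{point}, because $b\geq c$, and $(\sqrt x-\sqrt y)^2\geq c_x(1+y)$ when $|y-x|>x/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.all}(A)]
By \eqref{Fourier}, $u_{N;1}=T_Nu$, where $T_N=\sum_nw_{N,n}\Pi_n$. We drop the subscript $N$ from $m,M,\varepsilon$, and put $g_n=\E\chi(Y_{n\varepsilon}/M)$ for all $n\geq0$. We first show that, for every $R\geq1$,
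\begin{equation}\label{close}
\sum_{n=0}^\infty|w_{N,n}-g_n|R^n\to0,\qquad N\to\infty.
\end{equation}
For $n\leq m$ we have $1-g_n\leq\Pr(Y_{n\varepsilon}>M)\leq2^{n\varepsilon}e^{-M/2}$. These terms contribute at most $(m+1)(2R)^me^{-M/2}$, which tends to $0$ since $M/m\to\infty$. For $n>N$,
\[
g_n\leq\Pr(Y_{n\varepsilon}\leq2M)\leq\frac{(2M)^{n\varepsilon}}{\Gamma(n\varepsilon+1)}\leq\delta_N^n,\qquad\delta_N=\Big(\frac{2eM}{N\varepsilon}\Big)^{\varepsilon}.
\]
Since $\log(M/N)=(1-\varepsilon^{-2})/2$ and $\varepsilon\to0$, we have $\delta_N\to0$. This proves \eqref{close}.

Fourier inversion of $e^r\chi(r)$ gives a Schwartz function $k$ with $\chi(r)=\int_\RR k(\tau)e^{-(1+i\tau)r}\ud\tau$. In particular $\int k=1$. Since $\E e^{-vY_b}=(1+v)^{-b}$ for $\Re v>0$,
\[
g_n=\int_\RR k(\tau)e^{-nt_N(\tau)}\ud\tau,\qquad t_N(\tau)=\varepsilon\log(1+v),\quad v=\frac{1+i\tau}M.
\]
The number $t=t_N(\tau)$ satisfies
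\begin{equation}\label{curve}
(\Im t)^2\leq2\varepsilon\Re t,\qquad|t|/\Re t\leq|1+i\tau|.
\end{equation}
Indeed, with $\gamma=\arg(1+v)$ we have $\log|1+v|\geq-\log\cos\gamma\geq\gamma^2/2$, which is the first inequality. For the second, $\log(1+v)=\int_0^1(r+1/v)^{-1}\ud r$ lies in the convex cone $|\arg z|\leq|\arg v|$.

It suffices to prove \eqref{nearbest} for $\lambda'<\lambda<p$. Put $s'=\lambda'/p$ and $s=\lambda/p$. By \eqref{curve} and Lemma \ref{lem.kernel}(ii), for large $N$ the operators $\int k(\tau)P_{t_N(\tau)}\ud\tau$ are uniformly bounded from $X_{p,s'}$ to $X_{p,s}$. For large $N$ we also have
\begin{equation}\label{ident}
\sum_{n=0}^\infty g_n\Pi_nu=\int_\RR k(\tau)P_{t_N(\tau)}u\ud\tau,
\end{equation}
because both sides are bounded operators and they agree on polynomials. By \eqref{close} and Lemma \ref{lem.proj}, the $T_N$ are uniformly bounded from $X_{p,s'}$ to $X_{p,s}$. As $u-T_Nu=(I-T_N)(u-Q)$ for $Q\in\mathcal P_m$, inequality \eqref{nearbest} follows.

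For the pointwise statement we may assume $p=1$, by H\"older's inequality, after increasing $s'$ slightly. Let $x$ be a Lebesgue point of $u$. For fixed $N$, $\Re t_N(\tau)$ is bounded away from $0$, so $b$ is bounded above. By \eqref{point} and Lemma \ref{lem.proj}, the values at $x$ of both sides of \eqref{ident} are bounded functionals on $X_{1,s'}$ when $N$ is large. Hence \eqref{ident} holds at $x$. Since $P_t1=1$, estimate \eqref{point} and the usual property of the Gaussian kernel at a Lebesgue point give
\[
|P_tu(x)-u(x)|\leq(|t|/\Re t)^{a+\frac12}J(b),
\]
where $J$ is bounded and $J(b)\to0$ as $b\to\infty$. For fixed $\tau$, $t_N(\tau)\to0$ within a fixed sector of half-angle less than $\pi/2$, so $b\to\infty$. By \eqref{curve} and dominated convergence, the right side of \eqref{ident} at $x$ tends to $u(x)$. By \eqref{close}, so does $T_Nu(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.all}(B)]
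The argument is in the spirit of Ostrowski's theorems on overconvergence. By the Banach--Steinhaus theorem in the Fr\'echet space $L^p_0$, there is $\lambda'\leq1/2$ such that $\|T_Nv\|_{L^p(1/2)}\leq C\|v\|_{L^p(\lambda')}$ for all $N$ and all $v\in L^p_0$.

Take $u(x)=e^{-x}$, $\lambda_1=\lambda'/p$ and $y_1=1/(1+\lambda_1)$. By \eqref{gen}, $u(x)=(1-y_1)^a\sum_ny_1^nL_n(\lambda_1x)$. By \eqref{Ln} with $y_1<r<1$, this series converges geometrically in $L^p(\lambda')$. Since $T_N$ fixes $\mathcal P_{k_N}$,
\[
\|u-T_Nu\|_{L^p(1/2)}\leq Ce^{-ck_N}.
\]
For $\Re y<1$ put $F_N(y)=\int(T_Nu)f_{1/(1-y)}\ud x$. This is a polynomial in $y$ of degree at most $N$. The corresponding integral of $u$ is $(2-y)^{-a}$, so
\[
|F_N(y)-(2-y)^{-a}|\leq Ce^{-ck_N},\qquad|y|\leq1/2.
\]
Since $(T_Nu)$ is bounded in every $L^p(\lambda)$, we have $|F_N|\leq C_\rho$ on the disc $|y+\rho|\leq\rho$, for each $\rho>0$. The maximum principle for $F_N(y)/(y+\rho)^N$ outside this disc gives $|F_N|\leq C_\rho(1+4/\rho)^N$ on $|y|\leq4$. As $\rho$ is arbitrary, $|F_N|\leq e^{o(N)}$ there.

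The $j$-th Taylor coefficient of $(2-y)^{-a}$ is at least $c\,3^{-j}$. Cauchy's estimates therefore give
\[
c\,3^{-j}\leq C\,2^je^{-ck_N}+4^{-j}e^{o(N)}\qquad\text{for all }j.
\]
If $k_N\geq\delta N$ along a subsequence, this fails for $j=\lfloor\delta'N\rfloor$, with $\delta'>0$ small and $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.exist}]
Necessity follows from Theorem \ref{th.all}(A). For sufficiency we use a theorem stated by Pringsheim and proved by Boas (1935): {\it a $C^\infty$ function on a compact interval is analytic if the radii of convergence of its Taylor series are bounded away from zero.}

Fix $\lambda$. If $p>1$, let $U_\lambda$ be a weak limit point of $(u_{N;\lambda})$ in $L^p(\lambda)$, and put $s=1/p$. If $p=1$, let $U_\lambda$ be the limit in $L^1(\lambda/2)$, and put $s=1/2$. In both cases $\E_\lambda[U_\lambda(X)q_{n;\lambda}(X)]=\beta_n(\lambda)$ for all $n$.

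The function $h_\lambda(z)=\int U_\lambda f_z\ud x$ is holomorphic for $\Re z>s\lambda$. By \eqref{Fourier}, it has the same Taylor series at $\lambda$ as $h$. This series thus has radius of convergence at least $(1-s)\lambda$, and so $h$ is analytic on $(0,\infty)$. Hence $h=h_\lambda$ on $(s\lambda,\infty)$.

By the uniqueness theorem for Laplace transforms, any two of the functions $U_\lambda$ agree a.e. Therefore $u=U_1$ belongs to $L^p_0$, and $\E_zu(X)=h(z)$ for all $z>0$.
\end{proof}

In the remaining proofs $s$ and $\alpha$ are as in Theorem \ref{th.sharp}, and $\psi=\pi/2-\alpha$.

\begin{proof}[Proof of the upper bound in \eqref{twosided}]
Put $\kappa=\pi/(2\psi)>1$. Then $\theta=(\kappa-1)/(\kappa+1)$ and $\Delta^2=m^{\kappa+1}/N^{\kappa-1}$; in particular $\Delta\leq m$. With $R$ from Lemma \ref{lem.proj}, set
\[
\ell=1+\log R,\qquad v_n=\ell n^\kappa/N^{\kappa-1},\qquad\rho=2+2\ell\Delta.
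\]
Then
\begin{equation}\label{nodes}
v_m\leq\rho/2,\qquad\sum_{j=1}^mv_j\leq\ell\Delta^2\leq\rho^2,\qquad v_n\geq\ell n\quad(n\geq N).
\end{equation}

{\it Step 1: the filter.} Define
\[
V(v)=\prod_{j=1}^m\frac{v-v_j}{v+v_j},\qquad U(v)=\frac{v^4e^{-v}}{(1+v)^5}\,V(v).
\]
The poles of $1/U$ are $v_0=0,v_1,\ldots,v_m$. Write $1/U=G_0+G_1$, where $G_0$ is the sum of the principal parts and $G_1$ is entire. Put
\[
W=UG_0=1-UG_1.
\]
This function is holomorphic near $\Re v\geq0$, real for $v\geq0$, and equal to $1$ at $v_0,\ldots,v_m$. Our filter is $w_n=W(v_n)$ for $n\leq N$.

By \eqref{nodes}, $|1/V|\leq\exp(3\sum_jv_j/\rho)\leq e^{3\rho}$ for $|v|\geq\rho$. Thus $|1/U|\leq e^{C\rho}$ on the circles $|v|=\rho$ and $|v|=3\rho$. Cauchy's formula on these circles gives, for $j=0,1,2$,
\[
|G_0^{(j)}(v)|\leq e^{C\rho}/|v|\quad(|v|\geq2\rho),\qquad|G_1^{(j)}(v)|\leq e^{C\rho}\quad(|v|\leq2\rho).
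\]
For $\Re v\geq0$ we have $|V|\leq1$. On the imaginary axis, the identity $V'/V=\sum_j2v_j/(v^2-v_j^2)$ gives $|V'|\leq2\rho^2|v|^{-2}$ and $|V''|\leq4\rho^4|v|^{-4}+4\rho^2|v|^{-3}$. Hence $|U^{(j)}(v)|\leq C\rho^4/(1+|v|)$ there, for $j\leq2$. Using $W=UG_0$ for $|v|\geq2\rho$ and $W=1-UG_1$ otherwise, we obtain
\begin{equation}\label{W}
|W(v)|\leq\frac{e^{C\rho-\Re v}}{(1+|v|)^2}\quad(\Re v\geq0),\qquad
|W'(v)|+|W''(v)|\leq\frac{e^{C\rho}}{(1+|v|)^2}\quad(\Re v=0).
\end{equation}

{\it Step 2: a Laplace representation.} Let $g(z)=W(z^\kappa)-e^{-z}$ for $|\arg z|\leq\psi$, and let $g_\pm(r)=g(re^{\pm i\psi})$. Note that $z^\kappa=\pm ir^\kappa$ on these two rays. We have $g_\pm(0)=0$ and $|g_\pm'(0)|=1$, and $g_\pm,g_\pm'$ vanish at infinity. By \eqref{W},
\[
|g_\pm''(r)|\leq e^{C\rho}\,\frac{r^{2\kappa-2}+r^{\kappa-2}}{(1+r^\kappa)^2}+e^{-r\cos\psi}.
\]
So $g_\pm$ and $g_\pm''$ have $L^1$ norms at most $e^{C\rho}$. Two integrations by parts show that $k_\pm(\tau)=\int_0^\infty g_\pm(r)e^{\pm ir\tau}\ud r$ satisfies $|k_\pm(\tau)|\leq e^{C\rho}(1+\tau)^{-2}$ for $\tau\geq0$.

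For $\xi>0$, Cauchy's formula in the sector gives
\[
g(\xi)=\sum_\pm\frac{\pm1}{2\pi i}\int_0^\infty\frac{g_\pm(r)e^{\pm i\psi}}{\xi-re^{\pm i\psi}}\ud r
=\sum_\pm\frac1{2\pi}\int_0^\infty k_\pm(\tau)\exp(-\xi\tau e^{\pm i\alpha})\ud\tau.
\]
For the second equality we used $\alpha+\psi=\pi/2$ and
\[
\frac1{\xi-re^{\pm i\psi}}=e^{\pm i\alpha}\int_0^\infty\exp(-\xi\tau e^{\pm i\alpha}\pm ir\tau)\ud\tau.
\]
The last expression for $g(\xi)$ remains valid at $\xi=0$ by continuity. Now add $e^{-\xi}$ and take $\xi=v_n^{1/\kappa}$, which is a fixed multiple of $n$. We obtain a complex measure $\nu$ on $\{t\neq0:|\arg t|\leq\alpha\}$, of total variation at most $e^{C\rho}$, such that
\[
W(v_n)=\int e^{-nt}\ud\nu(t),\qquad n=0,1,\ldots
\]

{\it Step 3: the norm.} By Lemma \ref{lem.proj}, \eqref{nodes} and \eqref{W}, the series $\sum_{n>N}W(v_n)\Pi_n$ converges in operator norm on $X_{p,s}$, and its norm is at most $e^{C\rho}$. The identity
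\[
T_w=\int P_t\ud\nu(t)-\sum_{n>N}W(v_n)\Pi_n
\]
holds on polynomials. By Lemma \ref{lem.kernel}(i) and density, $\|T_w\|\leq e^{C\rho}\leq Ce^{C\Delta}$.
\end{proof}

For the lower bound we test $T_w$ on exponentials and then use conformal maps of two complementary sectors. Related ideas appear in Hebisch {\it et al} (2004), who deduce holomorphy of multipliers from $L^p$ bounds, and in Eskenazis and Ivanisvili (2020), who apply conformal maps to the domain of a semigroup to prove polynomial inequalities.

\begin{proof}[Proof of the lower bound in \eqref{twosided}]
Let $w$ be of type $(m,N)$, let $A\geq1$ be the norm of $T_w$ on $X_{p,s}$, and put
\[
F(y)=\sum_{n=0}^Nw_n\frac{[a]_n}{n!}y^n,\qquad G(\xi)=\Big(\frac2{\xi+1}\Big)^aF\Big(\frac{\xi-1}{\xi+1}\Big).
\]
Since $F(y)=(1-y)^{-a}+O(y^{m+1})$, the function $1-G$ vanishes at $\xi=1$ to order greater than $m$.

{\it Step 1: a bound in a sector.} We show that
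\begin{equation}\label{G}
|G(\xi)|\leq CA\Big(\frac{1+|\xi|^{-1}}{\eta(\xi)}\Big)^a\qquad\text{if }\ \eta(\xi):=\pi-\alpha-|\arg\xi|>0.
\end{equation}
By \eqref{gen}, $\int e^{-zx}L_nf_1\ud x=([a]_n/n!)z^n(1+z)^{-n-a}$ for $\Re z>-1$. Hence
\[
\int_0^\infty T_w(e^{-z\,\cdot})(x)\,e^{-z'x}f_1(x)\ud x=\frac{F(y)}{(1+z)^a(1+z')^a},\qquad y=\frac{zz'}{(1+z)(1+z')}.
\]
Take $z=\mu+i\tau-s$ and $z'=\mu-i\tau-(1-s)$, where $\Re\mu>0$ and $\tau=\pm\sqrt{s(1-s)}$. By \eqref{Holder}, the integral has modulus at most $CA(\Re\mu)^{-a}$. We have $1+z+z'=2\mu$ and $(1+z)(1+z')=\mu^2+\mu+Z$, where
\[
Z=2\tau^2+i\tau(2s-1)=|\tau|e^{\pm i\psi}.
\]
Either sign in the exponent can be obtained by the choice of $\tau$. It follows that $1-y=2\mu/(\mu^2+\mu+Z)=2/(\xi+1)$ with $\xi=\mu+Z/\mu$, and that
\[
|G(\xi)|\leq CA\,(|\mu|/\Re\mu)^a.
\]
Now let $\xi$ with $\eta(\xi)>0$ be given, and choose the sign so that $\Re(\xi/Z)=|\xi/\tau|\sin\eta(\xi)$. The reciprocals of the two roots of $\mu^2-\xi\mu+Z=0$ have sum $\xi/Z$, and their moduli are at most $C(1+|\xi|)$. So one root satisfies
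\[
\frac{\Re\mu}{|\mu|}=\frac{\Re(1/\mu)}{|1/\mu|}\geq\frac{c\,|\xi|\sin\eta(\xi)}{1+|\xi|}.
\]
Since $\sin\eta\geq c\eta$ for $0\leq\eta\leq\pi-\alpha$, this proves \eqref{G}.

Let $r\geq8$ be a parameter, and put
\[
\gamma_1=\frac{\pi}{2(\pi-\alpha)}\in\Big(\frac12,1\Big),\qquad\gamma_2=\frac{\pi}{2\alpha}>1,\qquad\text{so that }\ \theta=\frac{\gamma_1}{\gamma_2}.
\]

{\it Step 2: the zero at $\xi=1$.} The map $\omega=(\xi/r)^{\gamma_1}$ takes the sector in \eqref{G} onto the right half-plane. In the disc $|\omega-2|<2$ we have $\sin(\gamma_1\eta(\xi))=\cos\arg\omega>|\omega|/4$. Hence $\eta(\xi)\geq|\omega|/4$ there, and also $1+|\xi|^{-1}\leq C|\omega|^{-2}$. Thus $\omega^{3a}(1-G)$ is bounded by $CA$ in this disc. It has a zero of order greater than $m$ at $\omega=r^{-\gamma_1}$. The Blaschke factor of the disc with this zero has modulus at most $\exp(-cr^{-\gamma_1})$ on $[1/2,2]$. By Schwarz's lemma,
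\begin{equation}\label{small}
|1-G(\xi)|\leq CA\exp(-cmr^{-\gamma_1}),\qquad r/2\leq\xi\leq2r.
\end{equation}

{\it Step 3: the pole at $\xi=-1$.} Write $\xi=-r\zeta$ and $f(\zeta)=r^{-a}F\big((\xi-1)/(\xi+1)\big)$. This rational function is finite at infinity. Its only pole is at $\zeta=1/r$, of order at most $N$. Consider the domain
\[
\Omega=\Big\{\zeta\neq0:\ |\arg\zeta|<\alpha+\frac\alpha3\min(1,|\zeta|^{\gamma_2})\Big\}.
\]
Outside $\Omega$ we have $\eta(\xi)=|\arg\zeta|-\alpha\geq c\min(1,|\zeta|^{\gamma_2})$ and $|f|\leq(1+|\zeta|)^a|G|$. So, for a fixed integer $j\geq a(1+\gamma_2)$, \eqref{G} gives
\begin{equation}\label{outside}
|f(\zeta)|\leq CA\,(|\zeta|+|\zeta|^{-1})^j,\qquad\zeta\notin\Omega,\ \zeta\neq0.
\end{equation}

On $\overline\Omega$ now put $\omega=\zeta^{\gamma_2}$, and let $\omega_0=r^{-\gamma_2}$. Then $|\arg\omega|\leq\frac\pi2+\frac\pi6\min(1,|\omega|)$. Hence $-\Re\omega\leq|\omega|^2$ and $|\omega+\omega_0|\geq|\omega|/2$, so that
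\[
\Big|\frac{\omega-\omega_0}{\omega+\omega_0}\Big|^2=1-\frac{4\omega_0\Re\omega}{|\omega+\omega_0|^2}\leq1+16\omega_0.
\]
Also $|1+\zeta|\geq(1+|\zeta|)/2$ on $\overline\Omega$, since $|\arg\zeta|<2\pi/3$. The function
\[
f(\zeta)\Big(\frac{\omega-\omega_0}{\omega+\omega_0}\Big)^N\frac{\zeta^j}{(1+\zeta)^{2j}}
\]
is holomorphic in $\Omega$, continuous on $\overline\Omega$, and tends to $0$ at $0$ and at infinity. By \eqref{outside} it is bounded by $CAe^{8N\omega_0}$ on the boundary, hence in $\Omega$. For $|\zeta|\geq1/4$ we have $|\omega|\geq4^{-\gamma_2}\geq2\omega_0$, and so $|\omega+\omega_0|/|\omega-\omega_0|\leq1+C\omega_0$. Together with \eqref{outside}, this yields
\begin{equation}\label{large}
|f(\zeta)|\leq CA\exp(CNr^{-\gamma_2}),\qquad1/4\leq|\zeta|\leq1.
\end{equation}

{\it Step 4: comparison.} Let $v=r/(\xi+1)$ and $Q(v)=(2/r)^aF(1-2v/r)$. Then $Q$ is a polynomial, $Q(v)=2^af(\zeta)$, and $G(\xi)=v^aQ(v)$ for $\xi>0$. The circle $|v|=2$ corresponds to a subset of the annulus in \eqref{large}. So \eqref{large} and \eqref{small} give
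\begin{align*}
|Q(v)|&\leq CA\exp(CNr^{-\gamma_2}),&&|v|\leq2,\\
|Q(v)-v^{-a}|&\leq CA\exp(-cmr^{-\gamma_1}),&&1/2\leq v\leq1.
\end{align*}
Apply the two-constants theorem to $Q(e^z)-e^{-az}$ in the rectangle $-1<\Re z<\log2$, $|\Im z|<4$, slit along $[-\log2,0]$. The harmonic measure of the slit is bounded below on the segment $[-i\pi,i\pi]$ by an absolute constant. Therefore
\[
\max_{|t|\leq\pi}|Q(e^{it})-e^{-iat}|\leq CA\exp\big(CNr^{-\gamma_2}-cmr^{-\gamma_1}\big).
\]
The left side is at least a positive constant depending only on $a$. Indeed, for $k=\lceil a\rceil$ we have $\int_{-\pi}^\pi Q(e^{it})e^{ikt}\ud t=0$, whereas $\int_{-\pi}^\pi e^{i(k-a)t}\ud t>0$. Hence
\[
A\geq c\exp\big(cmr^{-\gamma_1}-CNr^{-\gamma_2}\big).
\]
Choose $r$ by $r^{\gamma_2-\gamma_1}=C_1N/m$, with $C_1$ a large constant. Then $r\geq8$, $Nr^{-\gamma_2}=mr^{-\gamma_1}/C_1$ and $mr^{-\gamma_1}=C_1^{-\theta/(1-\theta)}\Delta$. Thus $A\geq ce^{c\Delta}$.
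\end{proof}

It remains to deduce the last assertion of Theorem \ref{th.sharp}. Convergence for all $u$ forces the operator norms to be bounded, and then \eqref{twosided} gives $k_N=O(N^\theta)$. Conversely, if $k_N=O(N^\theta)$, apply the upper bound with $m=\max(k_N,\lfloor N^\theta\rfloor)$. The resulting operators are uniformly bounded and eventually fix each polynomial, so they converge strongly to the identity. \qed

\section{An inversion formula for every Laplace transform}
\label{sec.3}

Now let $a=1$ and $h(\lambda)=\lambda\phi(\lambda)$. Then $H_{\lambda_0}$ is the function $\Phi$ of \eqref{TW}, and $u_{N;\lambda_0}$ becomes
\begin{equation}\label{uN}
u_N(x)=\sum_{n=0}^Nw_{N,n}\frac{\Phi^{(n)}(0)}{n!}L_n(\lambda_0x),
\end{equation}
with the weights \eqref{weights}. This polynomial depends only on $\phi(\lambda_0),\ldots,\phi^{(N)}(\lambda_0)$.

\begin{theo}\label{th.Laplace}
Let $\lambda_0>\gamma\geq0$.

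\noindent{\rm(A)} Suppose that \eqref{LT} converges absolutely for all $\lambda>\gamma$. Then $u_N(x)\to u(x)$ at every Lebesgue point $x>0$ of $u$, and $u_N\to u$ in $L^1(e^{-\lambda x}{\rm d}x)$ for all $\lambda>\gamma$. If $u$ is a polynomial, then $u_N=u$ whenever $m_N\geq\deg u$.

\noindent{\rm(B)} Conversely, let $\phi$ be real analytic on $(\gamma,\infty)$, and suppose that $(u_N)$ converges in $L^1(e^{-\lambda x}{\rm d}x)$ for all $\lambda>\gamma$. Then $\phi$ is the Laplace transform of the limit on $(\gamma,\infty)$.
\end{theo}

\begin{proof}
Part (A) is Theorem \ref{th.all}(A) with $p=1$ and $\gamma<\lambda'<\min(\lambda,\lambda_0)$. In (B), convergence for one $\lambda<\lambda_0$ shows that the limit has the Fourier coefficients $\beta_n(\lambda_0)$. By \eqref{Fourier}, its Laplace transform has the same Taylor series at $\lambda_0$ as $\phi$. Both functions are analytic on $(\gamma,\infty)$, so they agree there.
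\end{proof}

The weights cannot be omitted. Let $u(x)=e^{\gamma x}$ with $\lambda_0/2<\gamma<\lambda_0$. Then $\Phi(y)=\lambda_0/(\lambda_0-\gamma+\gamma y)$, and \eqref{TW} is a multiple of the power series \eqref{gen} at the point $-\gamma/(\lambda_0-\gamma)$. That power series has radius of convergence $1$, so \eqref{TW} diverges at every $x>0$.

Weeks (1966) avoids this divergence by expanding $e^{-\sigma x}u(x)$ for a suitable $\sigma$. This requires a choice of $\sigma$ adapted to $\gamma$, and the approximants are no longer polynomials. The Post--Widder formula applies to every Laplace transform, but it is not exact even for $u(x)=x$, for which it gives $(1+1/N)x$. Formula \eqref{uN} works at any $\lambda_0>\gamma$ with the same weights, and by \eqref{nearbest} its error is controlled by that of the best polynomial approximation of degree $m_N$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
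\item Abbey, J.L. and David, H.T. (1970). The construction of uniformly minimum variance unbiased estimators for exponential distributions. {\it Ann. Math. Statist.} {\bf 41}.
\item Askey, R. and Hirschman, I.I. (1963). Mean summability for ultraspherical polynomials. {\it Math. Scand.} {\bf 12}, 167--177.
\item Askey, R. and Wainger, S. (1965). Mean convergence of expansions in Laguerre and Hermite series. {\it Amer. J. Math.} {\bf 87}, 695--708.
\item Boas, R.P. (1935). A theorem on analytic functions of a real variable. {\it Bull. Amer. Math. Soc.} {\bf 41}, 233--236.
\item Carbonaro, A. and Dragi\v{c}evi\'c, O. (2017). Functional calculus for generators of symmetric contraction semigroups. {\it Duke Math. J.} {\bf 166}, 937--974.
\item Epperson, J.B. (1989). The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. {\it J. Funct. Anal.} {\bf 87}, 1--30.
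\item Eskenazis, A. and Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. {\it Probab. Theory Related Fields} {\bf 178}, 235--287.
\item Garc\'{\i}a-Cuerva, J., Mauceri, G., Meda, S., Sj\"ogren, P. and Torrea, J.L. (2001). Functional calculus for the Ornstein--Uhlenbeck operator. {\it J. Funct. Anal.} {\bf 183}, 413--450.
\item G\"orlich, E. and Markett, C. (1982). A convolution structure for Laguerre series. {\it Indag. Math.} {\bf 44}, 161--171.
\item Hardy, G.H. (1949). {\it Divergent Series}. Clarendon Press, Oxford.
\item Hebisch, W., Mauceri, G. and Meda, S. (2004). Holomorphy of spectral multipliers of the Ornstein--Uhlenbeck operator. {\it J. Funct. Anal.} {\bf 210}, 101--124.
\item Lidskii, V.B. (1962). Summability of series in the principal vectors of non-selfadjoint operators. {\it Trudy Moskov. Mat. Obshch.} {\bf 11}, 3--35.
\item Muckenhoupt, B. (1969). Poisson integrals for Hermite and Laguerre expansions. {\it Trans. Amer. Math. Soc.} {\bf 139}, 231--242.
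\item Muckenhoupt, B. (1970). Mean convergence of Hermite and Laguerre series. II. {\it Trans. Amer. Math. Soc.} {\bf 147}, 433--460.
\item Papadatos, N. (2022). On the inversion of the Laplace transform (In memory of Dimitris Gatzouras). arXiv:2205.10810.
\item Pollard, H. (1948). The mean convergence of orthogonal series. II. {\it Trans. Amer. Math. Soc.} {\bf 63}, 355--367.
\item Sasso, E. (2005). Functional calculus for the Laguerre operator. {\it Math. Z.} {\bf 249}, 683--711.
\item Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., Providence.
\item Tricomi, F. (1935). Trasformazione di Laplace e polinomi di Laguerre. {\it Rend. Accad. Naz. Lincei} (6) {\bf 21}.
\item Weeks, W.T. (1966). Numerical inversion of Laplace transforms using Laguerre functions. {\it J. ACM} {\bf 13}, 419--429.
\item Weissler, F.B. (1979). Two-point inequalities, the Hermite semigroup, and the Gauss--Weierstrass semigroup. {\it J. Funct. Anal.} {\bf 32}, 102--121.
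\item Widder, D.V. (1935). An application of Laguerre polynomials. {\it Duke Math. J.} {\bf 1}, 126--136.
\end{list}}

\end{document}
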